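# Mean-Square Performance of the Proportionate Recursive Maximum Correntropy Algorithm with Gaussian Input and its Time Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportionate recursive maximum correntropy criterion (PRMCC) algorithm identifies sparse systems in impulsive noise. Its mean-square deviation (MSD) has been approximated for white input, using a decorrelation assumption and six noise moments. We analyze the exact recursion with colored Gaussian input on a tapped delay line and i.i.d. noise that need not have any moments. Let the forgetting factor $\lambda$ tend to one, with the initial inverse correlation matrix and the drift of the system proportional to $1-\lambda$ and all other parameters fixed. If the averaged dynamics converge to a stable equilibrium, for which we give explicit sufficient conditions, we prove a steady-state and tracking formula with an error bound. It holds from the end of the transient to time $c(1-\lambda)^{-2}$. For white input, a fixed system and nonzero noise, this horizon has the optimal order: the MSD is at least $\lambda^{-n/4}$ for all $n\ge C(1-\lambda)^{-2}$. In that setting no choice of parameters with $\lambda<1$ makes PRMCC, or the ordinary recursive MCC algorithm, mean-square stable. For a fixed system with a known norm bound and symmetric unimodal noise, a simple modification removes the horizon.

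## 1. Introduction

Least-squares adaptive filters are sensitive to outliers. The maximum correntropy criterion (MCC) [2] reduces this sensitivity by giving each sample a weight that decays quickly with its error. It has led to stochastic gradient filters, whose steady state was studied in [3], and to recursive MCC (RMCC) filters [4].

Qin, Tao, Yang and Jiang [1] added proportionate gains to RMCC to obtain PRMCC. They derived a mean stability condition and steady-state and tracking MSD formulas. Their derivation assumes white input and a weight vector uncorrelated with the regressor. It also replaces the random gain matrices by their means and the kernel by a Taylor polynomial. Related approximations underlie the analysis of the recursive least M-estimate filter [5] and the recent analysis of a Newton-type entropy filter [6]. The latter needs only kernel-weighted noise moments, but it also treats the inverse correlation matrix as nearly deterministic.

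Rigorous results exist for neighboring problems. Guo, Ljung and Priouret [7] analyzed recursive least squares (RLS) with forgetting, where the inverse correlation matrix does not depend on the estimate. Stochastic approximation theory [8, 9] gives averaging, Gaussian limits and exit-time estimates, but these do not by themselves control second moments of an unbounded recursion. Zhang and Xie [10] recently obtained sharp steady-state approximations when the mean update is a global contraction. That hypothesis fails for PRMCC, because the kernel rejects large errors.

This paper makes three contributions.

1. Under Assumptions 1–3 below, Theorem 1 proves an MSD formula for the exact algorithm, with an error bound as $\lambda\to1$. It allows colored Gaussian input and needs neither the decorrelation assumption nor any noise moment. It holds up to time $c(1-\lambda)^{-2}$.
2. For white input, a fixed system and nonzero noise, Theorem 2 shows that the MSD grows exponentially after time $C(1-\lambda)^{-2}$. The time range in Theorem 1 therefore has the optimal order, and the limit $n\to\infty$ approximated in [1] is infinite.
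3. For a fixed system with a known norm bound and symmetric unimodal noise, Theorem 3 gives a modified algorithm whose formula holds at all times after the transient.

The proof of Theorem 1 uses the averaging method of [8, 9] and Gordin's martingale decomposition [13]. Theorem 2 exploits the growth of the inverse correlation matrix when no information arrives. This effect is well known under poor excitation [12] and is noted in [6] for long noise bursts. Here the filter causes it by rejecting its own data. A one-dimensional counterexample to mean-square convergence of unregularized stochastic Newton methods, with a specially constructed loss and decreasing steps, appears in [11, Appendix F].

Section 2 recalls the algorithm and Section 3 states the results. Section 4 evaluates them in the settings of [1], and Section 5 concludes. The proofs are in the appendices.

**Notation.** $|\cdot|$ is the Euclidean or Frobenius norm, $|\cdot|_1$ and $|\cdot|_\infty$ are the usual vector norms, and $\|\cdot\|$ is the operator norm. For a random quantity, $\|X\|_p=(\mathrm E|X|^p)^{1/p}$. The all-ones vector is $\mathbf 1$. The positive constants $c,C$ may change from line to line and do not depend on $\lambda$ or on time.

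## 2. The PRMCC Algorithm

Let $x_n=[x(n),\dots,x(n-N+1)]^T$. The observations and the unknown system satisfy

$$d_n=x_n^Tw^o_{n-1}+v_n,\qquad w^o_n=w^o_{n-1}+q_n,$$

with $w_0^o$ deterministic. For $0<\sigma<\infty$, put $\kappa(e)=\exp(-e^2/2\sigma^2)$ and $f(e)=e\kappa(e)$. By the matrix inversion lemma, Algorithm 1 of [1] is

$$
\begin{aligned}
e_n&=d_n-x_n^Tw_{n-1},\\
P_n^{-1}&=\lambda P_{n-1}^{-1}+\kappa(e_n)x_nx_n^T,\\
w_n&=w_{n-1}+G(w_{n-1})P_nx_nf(e_n),
\end{aligned}\tag{1}
$$

with $w_0=0$ and $P_0=\delta^{-1}I$. The matrix $G(w)$ is diagonal, with entries

$$g_k(w)=\theta\left[\frac{1-\alpha}{2N}+\frac{(1+\alpha)|w^{(k)}|}{2|w|_1+\epsilon}\right],$$

where $\theta,\epsilon>0$ and $-1\le\alpha<1$. It is globally Lipschitz in $w$, and $g_{\min}I\preceq G\preceq\theta I$ with $g_{\min}=\theta(1-\alpha)/(2N)$. The choice $\alpha=-1$, $\theta=N$ gives RMCC.

Define

$$\mu=1-\lambda,\quad \rho=\mu\delta,\quad \phi_n=\delta\lambda^n,\quad h_n=w_n^o-w_n,\quad R_n=\mu P_n^{-1}.$$

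Then $e_n=x_n^Th_{n-1}+v_n$, $R_0=\rho I$, and

$$
h_n=h_{n-1}-\mu G(w_{n-1})R_n^{-1}x_nf(e_n)+q_n,\qquad
R_n=\lambda R_{n-1}+\mu\kappa(e_n)x_nx_n^T.\tag{2}
$$

Whenever $\lambda$ varies, we hold $\rho$ and all parameters other than $\delta$ fixed. The first experiment of [1], for example, has $\rho=0.5$.

We have $\|P_n\|\le\phi_n^{-1}$, $\kappa(e_n)x_n^TP_nx_n\le1$ and $|e|\sqrt{\kappa(e)}\le\sigma$. Hence every sample path satisfies

$$|w_n-w_{n-1}|\le\theta\sigma\phi_n^{-1/2}.\tag{3}$$

In particular, the MSD $\mathrm E|h_n|^2$ is finite at each finite time.

## 3. Performance Analysis

We use the following data model.

**Assumption 1.** The $v_n$ are i.i.d. copies of a real random variable $v$. The $q_n$ are i.i.d. $\mathcal N(0,\mu^2Q)$ for a fixed $Q\succeq0$. These two sequences and the input are mutually independent.

**Assumption 2.** $x(n)=\sum_{j\ge0}\psi_j\xi(n-j)$, where the $\xi(n)$ are i.i.d. $\mathcal N(0,1)$, the $\psi_j$ are not all zero, and $\sum_j j|\psi_j|<\infty$.

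The case $Q=0$ is a fixed system. Assumption 2 covers white and stable ARMA Gaussian inputs, and it implies $\Sigma=\mathrm E[x_nx_n^T]\succ0$. For white input we write $\Sigma=\sigma_x^2I$.

### 3.1 Stability Condition

Let $Z\sim\mathcal N(0,1)$ be independent of $v$, and set

$$a(s)=\mathrm Ef'(sZ+v),\quad b(s)=\mathrm E\kappa(sZ+v),\quad a=a(0),\quad b=b(0).$$

Averaging (2) with the state frozen, and using Gaussian integration by parts, gives

$$
\begin{aligned}
\dot h&=-a(s)\,G(w_0^o-h)R^{-1}\Sigma h,\\
\dot R&=b(s)\Sigma-\frac{a(s)}{\sigma^2}\Sigma hh^T\Sigma-R,
\end{aligned}\qquad s^2=h^T\Sigma h.\tag{4}
$$

**Assumption 3.** $a>0$, and the solution of (4) started at $(w_0^o,\rho I)$ satisfies $h(t)\to0$.

The inequality $a>0$ makes the equilibrium $(0,b\Sigma)$ locally stable. The second part says that the initial state lies in its basin of attraction.

**Proposition 1.** *Assumption 3 holds in each of the following cases.*

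*(i) The noise is arbitrary and $\sigma$ is sufficiently large, with everything else fixed.*

*(ii) The noise is symmetric and unimodal, and $\alpha=-1$. This includes RMCC for every system and bandwidth.*

*(iii) The noise is symmetric and unimodal, the input is white, $\alpha>-1$, and*

$$\frac{\sigma_x^2|w_0^o|^2}{\sigma^2}<\max\left\{\frac{4\sqrt{k_G}}{(\sqrt{k_G}-1)^2},\ \frac{\theta(1-\alpha)}N\right\},\qquad k_G=1+N\frac{1+\alpha}{1-\alpha}.\tag{5}$$

The proof is in Appendix A. Symmetric unimodal laws include centered Gaussian mixtures and all symmetric stable laws.

### 3.2 Steady-state and Tracking Performance

Put $\bar f=\mathrm Ef(v)$ and define

$$S=\operatorname{Var}(f(v))\,\Sigma+\bar f^{\,2}\Big(\sum_j\psi_j\Big)^2\mathbf 1\mathbf 1^T,$$

$$\Psi(w)=\frac{\operatorname{tr}\big(G(w)\Sigma^{-1}S\Sigma^{-1}\big)}{2ab}+\frac{b\operatorname{tr}\big(G(w)^{-1}Q\big)}{2a}.$$

Let $\mathcal L=1$ if $Q=0$, and $\mathcal L=\sqrt{\log(1/\mu)}$ otherwise.

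**Theorem 1.** *Under Assumptions 1–3 there are $c,C,\mu_0>0$ such that, for $\mu\le\mu_0$ and*

$$C\mu^{-1}\log(1/\mu)\le n\le c\mu^{-2},$$

*we have $|\mathrm Eh_n|\le C\mu\mathcal L$ and*

$$\Big|\mathrm E|h_n|^2-\mu\,\mathrm E\Psi(w_n^o)\Big|\le C\mu^{3/2}\mathcal L.\tag{6}$$

*With $|h_n|^2$ replaced by $\min\{|h_n|^2,1\}$, (6) holds for $C\mu^{-1}\log(1/\mu)\le n\le e^{c/\mu}$.*

The proof is in Appendix B. For white input and $\mu^2Q=\sigma_q^2I$, the leading term is the expectation of

$$\frac{(1-\lambda)\,\mathrm Ef^2(v)}{2ab\,\sigma_x^2}\sum_kg_k(w_n^o)+\frac{b\,\sigma_q^2}{2a(1-\lambda)}\sum_k\frac1{g_k(w_n^o)}.\tag{7}$$

The simplified tracking formula of [1] follows from (7) by setting $\epsilon=0$, replacing $w_n^o$ by $w_0^o$, and replacing $a$, $b$ and $\mathrm Ef^2(v)$ by Taylor polynomials. The unsimplified formulas of [1] have a further correction of relative order $\mu$, which is smaller than the error in (6).

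### 3.3 Time Horizon

The next result does not use Assumption 3.

**Theorem 2.** *Let Assumption 1 hold with $Q=0$ and $\Pr(v\ne0)>0$, and let the input be white Gaussian. Fix $\lambda_0\in(0,1)$. There are $c,C>0$ such that, for all $\lambda\in[\lambda_0,1)$ and $n\ge C\mu^{-2}$,*

$$\Pr\big(|h_n|\ge c\,\phi_n^{-1/2}\big)\ge\phi_n^{1/2}\exp\big(-C/\mu-C\log^2n\big).\tag{8}$$

*Consequently, for a constant $C'$,*

$$\mathrm E|h_n|^2\ge\lambda^{-n/4}\qquad\text{for all }n\ge C'\mu^{-2},\tag{9}$$

*and $\mathrm E|h_n|^p\to\infty$ for every $p>1$.*

The proof is in Appendix C. Since $\lambda_0$ and $\rho$ are arbitrary, divergence occurs for every admissible $N,\lambda,\delta,\theta,\alpha,\epsilon$ and $\sigma$. In particular, the mean stability condition of [1] does not give a bounded MSD.

When both theorems apply, the MSD stays at its plateau for a time of exact order $(1-\lambda)^{-2}$. The departure is caused by rare paths, since the truncated MSD keeps its value for an exponentially long time. Monte Carlo averages can therefore agree with (7) long after the true MSD has left it.

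### 3.4 A Modification Without a Horizon

Let $\Pi$ be the projection onto the ball $\{|w|\le W\}$, where $W>|w_0^o|$. Replace the last two lines of (1) by

$$P_n^{-1}=\lambda P_{n-1}^{-1}+x_nx_n^T,\qquad w_n=\Pi\big[w_{n-1}+G(w_{n-1})P_nx_nf(e_n)\big].\tag{10}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $Q=0$ and symmetric unimodal noise. For algorithm (10), all sufficiently small $\mu$ and all $n\ge C\mu^{-1}\log(1/\mu)$,*

$$\left|\mathrm E|h_n|^2-\frac{\mu\,\mathrm Ef^2(v)}{2a}\operatorname{tr}\big(G(w_0^o)\Sigma^{-1}\big)\right|\le C\mu^{3/2}.$$

The proof is in Appendix D. No basin condition is needed. With $\theta/b$ in place of $\theta$, the leading term equals that of PRMCC.

## 4. Numerical Examples

The values below are evaluations of formulas, not simulations. For $v\sim\mathcal N(0,\tau^2)$ and $\sigma=1$,

$$a=(1+\tau^2)^{-3/2},\qquad b=(1+\tau^2)^{-1/2},\qquad \mathrm Ef^2(v)=\tau^2(1+2\tau^2)^{-3/2},$$

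and these three quantities average over mixtures. The table gives the noise factor $\mathrm Ef^2(v)/(ab)$ in (7) for the two noises of the last experiment in [1], where $\sigma=1$.

| Noise | Exact factor | Polynomials of [1], with population moments |
|---|---|---|
| Uniform on $[-0.5,0.5]$ | $0.08486$ | $0.08491$ |
| $0.99\,\mathcal N(0,10^{-4})+0.01\,\mathcal N(0,400)$ | $2.81\times10^{-4}$ | $2.67$ |

The polynomials are accurate for the bounded noise. For the impulsive noise they overstate the leading term by about 40 dB.

In the first experiment of [1], $N=128$, $\alpha=0$, $\sigma=1.7$ and $\sigma_x|w_0^o|\approx1$. The left side of (5) is $0.346$ and the first entry of the maximum is $0.423$. Assumption 3 therefore holds there for every $\theta$.

## 5. Conclusion

Under Assumptions 1–3, the MSD of PRMCC follows an explicit first-order formula, without noise moment conditions, for a time of order $(1-\lambda)^{-2}$. For white input, a fixed system and nonzero noise, this order is optimal and the MSD then diverges. The constants depend on $N$ and $\theta$ and have not been optimized. We have not shown that Assumption 3 holds for every system when $\alpha>-1$, and we have not treated the convex combination of two filters proposed in [1].

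## Appendix A. Proof of Proposition 1

Write the second equation of (4) as $\dot R=M(h)-R$, where $M(h)=\mathrm E[\kappa(x_n^Th+v)x_nx_n^T]$. Since $0\preceq M\preceq\Sigma$, we have $e^{-t}\rho I\preceq R(t)\preceq CI$. Also $a(s)\Sigma h=\mathrm E[x_nf(x_n^Th+v)]$ is bounded, so the solution exists for all $t$.

**Case (i).** On any ball $|h|\le H$, we have $a(s)\to1$ and $M(h)\to\Sigma$ uniformly as $\sigma\to\infty$. While $h$ stays in the ball, $R(t)=e^{-t}\rho I+(1-e^{-t})\Sigma+o(1)$ uniformly in $t$. Hence

$$\frac d{dt}|h|^2\le2\big(-g_{\min}+C_0e^{-t}+o(1)\big)|h|^2,$$

with $C_0$ independent of $H$. Choose $H>e^{C_0}|w_0^o|$ and then $\sigma$ large. The solution stays in the ball and $h\to0$.

For the other cases, put $\tau^2=\sigma^2+s^2$. Gaussian integration gives

$$\mathrm E\kappa(sZ+t)=\frac\sigma\tau e^{-t^2/2\tau^2},\qquad
\mathrm Ef'(sZ+t)=\frac{\sigma^3}{\tau^3}\frac d{dt}\big(te^{-t^2/2\tau^2}\big).$$

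By Khinchin's theorem, a symmetric unimodal law is a mixture of uniform laws on intervals $[-t,t]$, $t\ge0$. The two identities therefore give

$$0<a(s)\le\frac{\sigma^2}{\sigma^2+s^2}\,b(s).\tag{11}$$

**Case (ii).** Here $\frac d{dt}s^2=-2(\theta/N)a(s)(\Sigma h)^TR^{-1}\Sigma h$. Thus $s$ decreases, $a(s)$ stays bounded below, and $s\to0$ exponentially.

**Case (iii).** We use only the bounds on $G$, so we may rescale to $\sigma_x=1$ and $s=|h|$.

Suppose first that $s(0)^2/\sigma^2$ is below the first entry in (5), and choose $s_1>s(0)$ with the same property. While $s\le s_1$, (11) shows that $M(h)$ has condition number at most $k'=1+s_1^2/\sigma^2$. The same holds for $R$, which is a positive combination of $I$ and past values of $M$. The condition number of $G$ is at most $k_G$.

By the Kantorovich inequality, a positive definite matrix with condition number at most $k$ turns a vector by at most $\arcsin\frac{k-1}{k+1}$. Our hypothesis on $s_1$ is equivalent to

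$$\arcsin\frac{k_G-1}{k_G+1}+\arcsin\frac{k'-1}{k'+1}<\frac\pi2.$$

Thus $(Gh)^TR^{-1}h\ge c|h|^2$. It follows that $s$ never reaches $s_1$ and decays exponentially.

Suppose instead that $s(0)^2/\sigma^2<2g_{\min}$. Let $\dot\beta=b(s)-\beta$ with $\beta(0)I=R(0)$, so that $R\preceq\beta I\preceq CI$. Put $p=R^{-1}h$ and $V=h^Tp$. Then

$$\dot V=V-2a(s)p^TGp-b(s)|p|^2+a(s)V^2/\sigma^2.$$

We have $V^2\le s^2|p|^2$ and $|p|^2\ge V/\beta$. As long as $s^2/\sigma^2<2g_{\min}$, this gives

$$\frac d{dt}(\beta V)\le-a(s)\big(2g_{\min}-s^2/\sigma^2\big)V.$$

Since $s^2\le\beta V$, with equality at $t=0$, the condition persists and $\beta V\to0$. ∎

## Appendix B. Proof of Theorem 1

Write $z_j=(h_j,R_j)$, $z^*=(0,b\Sigma)$ and $y_j=z_j-z^*$. Let $F(z,w)$ be the right side of (4) with $w$ in place of $w_0^o$. By Assumption 3, the solution of (4) tends to $z^*$. For some $r_0$, the closure of its orbit lies in the interior of

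$$\mathcal K=\{|h|\le r_0,\ r_0^{-1}I\preceq R\preceq r_0I\}.$$

The map $F$ is bounded and Lipschitz on $\mathcal K\times\mathbb R^N$.

### B.1 Averaging over blocks

Let $\eta$ be small, with $\mu\le\eta^4$. Constants in this subsection do not depend on $\eta$. Put $\ell=\lceil\eta^4/\mu\rceil$ and $\Delta=\mu\ell\in[\eta^4,2\eta^4]$. Define

$$H(h,x,v)=\big(xf(x^Th+v),\ \kappa(x^Th+v)xx^T\big),\qquad\chi(x)=\big(|x|-1/(2\eta)\big)_+.$$

Let $\hat H$ be $H$ with $x$ replaced by its projection onto the ball of radius $1/\eta$. For $|h|\le r_0+1$, the function $\hat H$ is bounded by $C\eta^{-2}$. It is $C\eta^{-2}$-Lipschitz in $x$ and $C\eta^{-3}$-Lipschitz in $h$. Moreover $|H-\hat H|\le C\chi^2$.

Call a block of $\ell$ consecutive times *$\eta$-good* if the following hold, with sums over the block:

- (a) $\ell^{-1}\sum|x_j|^2\le4\operatorname{tr}\Sigma$ and $\ell^{-1}\sum\chi(x_j)^2\le\eta$;
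- (b) $|\ell^{-1}\sum\hat H(h,x_j,v_j)-\mathrm E\hat H(h,x_1,v_1)|\le\eta$ for all $|h|\le r_0+1$;
- (c) every partial sum of the $q_j$ from the start of the block has norm at most $\eta\Delta$.

**Lemma 1.** *A block fails to be $\eta$-good with probability at most $C\eta^{-4N}e^{-c\eta^{10}/\mu}$. If $z_k\in\mathcal K$ and $\{k+1,\dots,k+\ell\}$ is $\eta$-good, then $|z_j-z_k|\le C\Delta$ on the block, and*

$$|z_{k+\ell}-z_k-\Delta F(z_k,w_k^o)|\le C\eta\Delta.\tag{12}$$

*Proof.* The stacked regressors of a block form a Gaussian vector whose covariance has norm at most $N(\sum|\psi_j|)^2$. By Gaussian concentration [14], an $L$-Lipschitz function of this vector deviates from its mean by more than $t$ with probability at most $2e^{-ct^2/L^2}$.

The square roots of the averages in (a) are $\ell^{-1/2}$-Lipschitz, and $\mathrm E\chi^2\le\eta/4$ for small $\eta$. So (a) fails with probability at most $Ce^{-c\eta\ell}$.

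For (b), fix $h$. Apply Hoeffding's inequality conditionally on the input, and then Gaussian concentration to the conditional mean. A deviation above $\eta/2$ has probability at most $Ce^{-c\eta^6\ell}$. A net of mesh $c\eta^4$, with $C\eta^{-4N}$ points, extends this to all $h$. By the Gaussian maximal inequality, (c) fails with probability at most $Ce^{-c\eta^2\ell}$. This proves the first claim.

On the block, $R_j\succeq\lambda^\ell R_k\succeq R_k/2$. Hence (2), (a) and (c) give $|z_j-z_k|+|w_j-w_k|\le C\Delta$. Sum (2) over the block and make the following substitutions.

1. Freeze $G(w_{j-1})R_j^{-1}$, and $R_{j-1}$ in the term $-\mu R_{j-1}$, at time $k$. The error is $C\Delta^2$.
2. Replace $H$ by $\hat H$. The error is $C\eta\Delta$.
3. Replace $h_{j-1}$ by $h_k$ inside $\hat H$. The error is $C\eta^{-3}\Delta^2$.
4. Replace the block average by $\mathrm E\hat H$ and then by $\mathrm EH$, and drop $\sum q_j$. The error is $C\eta\Delta$.

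Each error is at most $C\eta\Delta$, which proves (12). ∎

### B.2 Localization

Near $z^*$, with $y=z-z^*$ and uniformly in $w$,

$$F(z,w)=-\big((a/b)G(w)h,\ R-b\Sigma\big)+O(|y|^2).$$

Put $\gamma=\frac12\min\{1,ag_{\min}/b\}$. Choose $r\le1$ small enough that $|y|\le r$ implies $z\in\mathcal K$, $R\succeq b\Sigma/2$ and $\langle y,F\rangle\le-\frac32\gamma|y|^2$. For small $\eta$, a good block starting from $|y_k|\le r$ then satisfies

$$|y_{k+\ell}|\le(1-\gamma\Delta)|y_k|+C\eta\Delta.\tag{13}$$

Choose $T$ such that the solution of (4) is within $r/4$ of $z^*$ for $t\ge T$. Partition time into blocks, with $\eta$ a small constant, and suppose that all blocks meeting $[1,n]$ are good.

By (c), $|w_j^o-w_0^o|\le C\eta$ for $\mu j\le T+1$. By (12) and the discrete Gronwall inequality, the states at block ends stay within $C\eta$ of the solution of (4) during this period. In particular they stay in $\mathcal K$, and $|y_k|\le r/2$ at the first block end with $\mu k\ge T$. By (13), this bound persists at later block ends. Therefore the event

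$$\mathcal G=\{|y_j|\le r\ \text{ for }(T+1)/\mu\le j\le n\}$$

satisfies, for some $c_*>0$,

$$\Pr(\mathcal G^c)\le Cne^{-c_*/\mu}.\tag{14}$$

Let $n_1=\lceil(\gamma\mu)^{-1}\log(1/\mu)\rceil$, and assume $8n_1+(T+1)/\mu\le n\le e^{c_*/(2\mu)}$. Cover the last $8n_1$ steps by consecutive blocks with $\eta=\mu^{1/16}$. Let $\mathcal E$ be the event that $\mathcal G$ holds and all these blocks are good. By Lemma 1 and (14), $\Pr(\mathcal E^c)$ is *negligible*, meaning $O(\mu^m)$ for every $m$. By (13), on $\mathcal E$,

$$|y_j|\le C\mu^{1/16}\qquad\text{for }n_0:=n-7n_1\le j\le n.\tag{15}$$

Below we write $\|X\|_p'=\|X1_{\mathcal E}\|_p$ for $p\ge2$. Constants may depend on $p$.

### B.3 Linearization

Define the centered sequences

$$\zeta_j^0=f(v_j)x_j,\qquad\zeta_j^1=f'(v_j)x_jx_j^T-a\Sigma,\qquad\zeta_j^2=\kappa(v_j)x_jx_j^T-b\Sigma.$$

Let $\mathcal F_j$ be generated by $\xi$, $v$ and $q$ up to time $j$, and let $u_j$ be any entry of these sequences. For $i\ge1$, Assumption 2 gives

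$$\|\mathrm E[u_{j+i}\mid\mathcal F_j]\|_p\le C\sum_{m>i-N}|\psi_m|,$$

which is summable in $i$. Following [13], put

$$U_j=\sum_{i\ge1}\mathrm E[u_{j+i}\mid\mathcal F_j],\qquad D_j=u_j+U_j-U_{j-1}.$$

Both have bounded moments of every order, and $D_j$ is a martingale difference. For the vector $\zeta^0_j$, this martingale difference is

$$D_j^0=(f(v_j)-\bar f)x_j+\bar f\Big(\sum_m\psi_m\Big)\xi(j)\mathbf 1,$$

whose covariance is $S$. Finally, let $Y_j=1+|x_j|^3+|q_j|/\mu$, which also has bounded moments of every order.

**Lemma 2.** *Let $\omega\in[1-C\mu,1-\gamma\mu]$ be $\mathcal F_{n_0}$-measurable. Let $\Gamma_j$, $n_0\le j\le n$, be an adapted scalar sequence. Suppose that $|\Gamma_j|\le C$ whenever $|y_j|\le r$, and that $|\Gamma_j-\Gamma_{j-1}|\le C\mu Y_j$ on $\mathcal E$. Then, for $n_0\le k<m\le n$,*

$$\Big\|\mu\sum_{j=k+1}^m\omega^{m-j}\Gamma_{j-1}(u_j-D_j)\Big\|_p'\le C\mu,\tag{16}$$

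$$\Big\|\mu\sum_{j=k+1}^m\omega^{m-j}\Gamma_{j-1}u_j\Big\|_p'\le C\mu+C\sqrt\mu\max_{k\le j<m}\|\Gamma_j\|'_{2p}.\tag{17}$$

*Proof.* Sum by parts, using $u_j-D_j=U_{j-1}-U_j$. The boundary terms are $O(\mu)$. On $\mathcal E$, consecutive weights differ by at most $C\mu^2(1-\gamma\mu)^{m-j-1}Y_j$. Summing these bounds proves (16).

In the remaining sum over $D_j$, replace $\Gamma_j$ by $\Gamma_j1\{|y_j|\le r\}$. This changes nothing on $\mathcal E$. The new sequence is adapted and bounded, and its $L^{2p}$ norm is at most $\|\Gamma_j\|'_{2p}+C\mu$. Now (17) follows from Burkholder's inequality for martingale differences, in the form $\|\sum X_j\|_p^2\le C\sum\|X_j\|_p^2$. ∎

Put

$$B_j=G(w_j)R_j^{-1},\quad\bar G=G(w^o_{n_0}),\quad\bar B=\bar G(b\Sigma)^{-1},\quad A=I-\mu(a/b)\bar G.$$

On $\mathcal E$, the increments of $B_j$ and $h_j$ are at most $C\mu Y_j$. Also $|B_j-\bar B|\le C(|y_j|+\pi_j)$, where $\pi_j=|w_j^o-w^o_{n_0}|$ satisfies $\|\pi_j\|_p\le C\sqrt\mu\,\mathcal L$. Since $f''$ and $\kappa'$ are bounded, (2) gives, on $\mathcal E$,

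$$h_j=Ah_{j-1}-\mu B_{j-1}(\zeta_j^0+\zeta_j^1h_{j-1})+q_j+\mu Y_j\,O\big(\mu+|y_{j-1}|^2+\pi_{j-1}|y_{j-1}|\big),\tag{18}$$

$$R_j-b\Sigma=\lambda(R_{j-1}-b\Sigma)+\mu\zeta_j^2+\mu Y_j\,O(|h_{j-1}|).\tag{19}$$

The matrix $A$ is diagonal, so Lemma 2 applies entrywise when these recursions are iterated. After $n_1$ steps, the initial condition contributes $O(\mu)$. By Burkholder's inequality, the $q_j$ contribute $O(\sqrt\mu)$ in every $L^p$.

Suppose that $\|y_j\|_p'=O(\mu^\beta)$ for all $p$ and all $k\le j\le n$, where $0<\beta\le1/4$. Then (17), (18) and Hölder's inequality give $\|h_j\|_p'=O(\mu^{2\beta})$ for $j\ge k+n_1$. Next, (17) and (19) give the same bound for $y_j$ when $j\ge k+2n_1$. Starting from (15), three such rounds give

$$\|y_j\|_p'\le C\sqrt\mu\qquad(n-n_1\le j\le n).$$

Iterate (18) once more, over the last $n_1$ steps. By (17), the terms containing $(B_{j-1}-\bar B)\zeta_j^0$ or $B_{j-1}\zeta_j^1h_{j-1}$ contribute $O(\mu\mathcal L)$. So does the remainder in (18). By (16), we may then replace $\zeta_j^0$ by $D_j^0$. Hence

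$$\|h_n-\tilde h\|_2'\le C\mu\mathcal L,\qquad\tilde h=\sum_{j=n-n_1+1}^nA^{n-j}(q_j-\mu\bar BD_j^0).\tag{20}$$

### B.4 Evaluation of the moments

We have $\mathrm E\tilde h=0$ and $\|\tilde h\|_4\le C\sqrt\mu$. The variables $q_j,D_j^0$ in (20) are mutually orthogonal and jointly independent of $\bar G$. Moreover,

$$\sum_{m=0}^{n_1-1}A_{ii}^{2m}=\frac{b}{2\mu a\bar G_{ii}}+O(1).$$

Since $\Psi$ is Lipschitz, it follows that

$$\mathrm E|\tilde h|^2=\mu\,\mathrm E\Psi(w^o_{n_0})+O(\mu^2)=\mu\,\mathrm E\Psi(w_n^o)+O(\mu^{3/2}\mathcal L).$$

Together with (20), this proves both estimates of the theorem for $h_n1_{\mathcal E}$. The truncated statement follows because $|h_n|\le1$ on $\mathcal E$ and $\Pr(\mathcal E^c)$ is negligible.

For the untruncated statements, $\mathcal G\setminus\mathcal E$ contributes negligibly, since $|h_n|\le1$ there. By (3), $\|h_n\|_4\le Cne^{\mu n}$ when $\mu\le1/2$. The Cauchy–Schwarz inequality and (14) give

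$$\mathrm E\big[|h_n|^21_{\mathcal G^c}\big]\le Cn^3\exp\big(2\mu n-c_*/(2\mu)\big).$$

This is negligible for $n\le c_*/(8\mu^2)$. ∎

## Appendix C. Proof of Theorem 2

We construct an event by restricting $(x(j),v_j)$ one step at a time, and we multiply the conditional probabilities. On this event the error first grows to order $n^3$. The filter then rejects its data while $P_j$ grows. Finally it accepts $N$ almost linearly dependent regressors.

The recursion is unchanged when the signs of both input and noise are reversed. We may therefore assume $\Pr(v\in J)>0$ for some $J=[-v_+,-v_-]$ with $0<v_-<v_+$.

### C.1 Two kinds of steps

Call $\kappa(e_j)|x_j|^2/\phi_j$ the *load* of step $j$. We have

$$P_j^{-1}=\phi_j\Big(I+\sum_{i\le j}\kappa(e_i)x_ix_i^T/\phi_i\Big).$$

Thus $\|\phi_jP_j-I\|\le\Lambda:=1/(4\sqrt N)$ as long as the total load is at most $\Lambda$.

A *push of amplitude $u$* is a step with $x_j\in[u,2u]^N$ and $v_j\in J$. Its load is at most $4Nu^2/\phi_j$. Suppose that

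$$\text{the total load through step }j\text{ is at most }\Lambda,\qquad2u|h_{j-1}|_1\le v_-/2.\tag{21}$$

Then all entries of $\phi_jP_jx_j$ lie in $[u/2,5u/2]$, and $-f(e_j)\in[c,\sigma]$. So every coordinate of $h$ increases by an amount in $[c_1u/\phi_j,\ C_1u/\phi_j]$, for fixed $c_1,C_1>0$.

A *mute step of level $A\ge1$* is a step with $|x_j|_\infty\le A\le|e_j|$. Both its load and the change that it causes in $h$ are at most

$$CA^2e^{-A^2/4\sigma^2}/\phi_j.\tag{22}$$

Given the past and $v_j$, the error $e_j$ is affine in the new Gaussian sample $x(j)$, with slope $h^{(1)}_{j-1}$. Therefore

$$\Pr(|e_j|<A\mid\text{past})\le CA/|h_{j-1}^{(1)}|.\tag{23}$$

### C.2 Growth of the error

Let $L=\lceil3/\mu\rceil+2N$. Then $c_0\le\lambda^L\le1/16$, where $c_0>0$ depends only on $\lambda_0$ and $N$. Let $k_0$ be a large constant, and put

$$K=\lceil3\log_2n\rceil,\qquad m_k=\lceil2^{-k}/\mu\rceil,\qquad A_k=2^{k/2}.$$

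For $n\ge C\mu^{-2}$ with $C$ large, we have $K>k_0$ and $KL\le n-N^2$.

Stage $k_0$ consists of the times $I_{k_0}=\{1,\dots,k_0L\}$. For $k_0<k\le K$, stage $k$ consists of the times in $((k-1)L,kL]$, and $I_k$ is the set of its last $m_k$ times. Define amplitudes $u_k$ by

$$u_k\sum_{j\in I_k}\phi_j^{-1}=2^k.$$

The sum is at least $m_k16^{k-1}/\delta$, while $\sum_{j\le kL}\phi_j^{-1}\le c_0^{-k}/\rho$. Hence

$$\rho c_0^k\le u_k\le16\rho\,4^{-k}.\tag{24}$$

In stage $k_0$, require $x(j)\in[u_{k_0},2u_{k_0}]$ and $v_j\in J$. Impose the same restriction on the $N-1$ inputs initially in the delay line. In each stage $k>k_0$, impose the following in order.

1. For the first $L-m_k-2(N-1)$ steps, $|x(j)|\le A_k\le|e_j|$.
2. For the next $N-1$ steps, $x(j)\in[1,2]$ and $|e_j|\ge A_k$.
3. For the last $m_k+N-1$ steps, $x(j)\in[u_k,2u_k]$ and $v_j\in J$.

We claim that the following hold when $k_0$ is large, independently of $\lambda$ and $n$.

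- The steps in $I_k$ are pushes satisfying (21). All other steps of stage $k$ are mute of level $A_k$.
- The total load is at most $\Lambda/2$, and the mute steps move $h$ by at most $1$ in total.
- In stage $k$, $|h_j|_\infty\le3C_12^k$. If $k>k_0$, every coordinate of $h$ is at least $c_12^k/4$ from the start of the stage.

The proof is by induction on time. The steps in $I_k$ are pushes by construction, and those in parts 1 and 2 are mute. In each of the first $N-1$ steps of part 3, the regressor has positive entries and at least one entry in $[1,2]$. Thus $e_j\ge c_12^k/4-v_+\ge A_k$, and these steps are mute too.

By (24), the pushes of stage $k$ have total load at most $4Nu_k2^k\le64N\rho2^{-k}$. By (22), its mute steps contribute at most $C2^kc_0^{-k}\exp(-2^k/4\sigma^2)$ to the load and to the displacement. Both series have arbitrarily small tails, which gives the second claim.

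The second part of (21) follows from $u_k|h_{j-1}|_1\le C2^{-k}$. The pushes of stage $k$ therefore add between $c_12^k$ and $C_12^k$ to each coordinate. Summing over stages gives the third claim, once $2^{k_0}$ is large compared with $|h_0|+1$.

We next bound the probability of these restrictions. Stage $k_0$ has probability at least $e^{-C/\mu}$. By (23), each step of part 1 has conditional probability at least $1-C2^{-k/2}$, and each step of part 2 at least $c$. Each step of part 3 has conditional probability at least $cu_k\ge e^{-Ck}$. The negative logarithm of the total probability is therefore at most

$$\frac C\mu+C\sum_{k\le K}\big(L2^{-k/2}+(m_k+N)k\big)\le\frac C\mu+C\log^2n.\tag{25}$$

### C.3 Rejection of the data

For $KL<j\le n-N^2$, require $|x(j)|\le n\le|e_j|$. By (22), all mute steps of level $n$ up to time $n$ contribute at most

$$Cn^2e^{-n^2/4\sigma^2}\lambda_0^{-n}$$

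to the load and to the displacement. For large $n$ this is below $\Lambda/2$. Hence every coordinate of $h_j$ stays in

$$[c_12^K/8,\ 4C_12^K],\qquad\text{where }n^3\le2^K\le2n^3.\tag{26}$$

By (23), each of these steps has conditional probability at least $1-Cn^{-2}$. The whole phase has conditional probability at least $1/2$.

### C.4 The final jump

Split the last $N^2$ steps into $N$ groups of length $N$, ending at times $t_1<\dots<t_N=n$. Write $x_{t_i}=(x(t_i),p_i)$, where $p_i\in\mathbb R^{N-1}$ consists of the other inputs of group $i$. When $N=1$, the vectors $p_i$ and the matrix $X$ below are empty.

For $i<N$, confine $p_i$ to a fixed box within distance $1/(2N)$ of the $i$th unit vector. Confine $p_N$ to a fixed box within distance $\tau$ of zero, where $\tau$ is a small constant chosen below. At all times other than the $t_i$, also require $|e_j|\ge n$. These steps are mute of level $n$. While (26) holds, each has conditional probability at least a positive constant, by (23).

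At time $t_i$ with $i<N$, require $v_{t_i}\in J$ and $|x_{t_i}^Th_{t_i-1}|\le1$. By (26), this confines $x(t_i)$ to an interval of length at least $cn^{-3}$ inside a fixed bounded set. Its conditional probability is thus at least $cn^{-3}$. On this event, $\kappa(e_{t_i})\ge c$.

For a time $j<n$ in this phase, let $X$ have columns $x_{t_i}$, $t_i\le j$. Then

$$P_j^{-1}=\Phi_j+X\Omega X^T,\qquad\phi_jI\preceq\Phi_j\preceq2\phi_jI.$$

Here $\Phi_j$ collects the initialization and all other steps, and $\Omega$ is diagonal with entries in $[c,1]$. We have $\|X\|\le C$. The last $N-1$ rows of $X$ have smallest singular value at least $1/2$, and hence so does $X$. The identity

$$P_jX=\Phi_j^{-1}X\big(\Omega^{-1}+X^T\Phi_j^{-1}X\big)^{-1}\Omega^{-1}$$

therefore gives

$$\|P_jX\|\le C.\tag{27}$$

Each accepted sample thus moves $h$ by at most $C$. By induction, (26) persists up to time $n-1$ for large $n$. It also follows that $|X^Th_{n-1}|\le C$, with $C$ independent of $\tau$.

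Now take $j=n-1$. Let $r^T$ be the first row of $X$, and let $X_0$ be its remaining square block. Put

$$\beta=X_0^{-1}p_N,\qquad\varsigma=x(n)-r^T\beta.$$

Then $|\beta|\le2\tau$ and $x_n=X\beta+(\varsigma,0,\dots,0)^T$. Require $v_n\in J$ and $\varsigma\in[\sqrt{\phi_n},2\sqrt{\phi_n}]$.

Since $n\ge\mu^{-2}$, we have $\phi_n\le\rho\sqrt n\,e^{-\sqrt n}$. The last requirement thus has conditional probability at least $c\sqrt{\phi_n}$. Moreover,

$$|x_n^Th_{n-1}|\le C\tau+Cn^3\sqrt{\phi_n}\le v_-/2$$

when $\tau$ is small and $n$ is large. Hence $|f(e_n)|\ge c$.

The vector $z=(1,-X_0^{-T}r)$ is bounded, and it satisfies $X^Tz=0$ and $z^Tx_n=\varsigma$. Consequently

$$\sqrt{\phi_n}\le\varsigma=(\Phi_{n-1}z)^TP_{n-1}x_n\le C\phi_n|P_{n-1}x_n|.$$

By (27),

$$x_n^TP_{n-1}x_n\le2\beta^TX^TP_{n-1}X\beta+2\varsigma^2/\phi_{n-1}\le C.$$

These two bounds give

$$|P_nx_n|=\frac{|P_{n-1}x_n|}{\lambda+\kappa(e_n)x_n^TP_{n-1}x_n}\ge c\,\phi_n^{-1/2}.$$

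Since $G\succeq g_{\min}I$ and $|h_{n-1}|\le Cn^3$, we obtain $|h_n|\ge c\phi_n^{-1/2}$.

This phase has conditional probability at least $cn^{-3(N-1)}\sqrt{\phi_n}$. Combining it with (25) and Section C.3 proves (8). For $p>1$, (8) gives

$$\log\mathrm E|h_n|^p\ge\frac{p-1}2\,n\log\frac1\lambda-\frac{C_p}\mu-C\log^2n.$$

Since $\log(1/\lambda)\ge\mu$, the remaining statements follow. ∎

## Appendix D. Proof of Theorem 3

Use the notation of Appendix B, with $b$ replaced by $1$, with $\kappa$ replaced by $1$ in $\zeta_j^2$, and with $r_0\ge2W$. The projection ensures $|h_j|\le2W$ at all times. Now

$$R_j-\Sigma=\lambda^j(\rho I-\Sigma)+\mu\sum_{i=1}^j\lambda^{j-i}\zeta_i^2.$$

The proof of Lemma 2 with $\Gamma=1$ needs no localization. It gives $\|R_j-\Sigma\|_p\le C\sqrt\mu$ for all $j\ge n_1$.

Take $\eta=\mu^{1/16}$ and consider the last $C'n_1$ steps before $n$, where $C'$ is a large constant and $n\ge(C'+1)n_1$. Outside an event of negligible probability, all blocks covering these steps are good, and $|R_j-\Sigma|\le\eta$ on them. This probability bound is uniform in $n$.

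Let $u_j=\mu G(w_{j-1})R_j^{-1}x_jf(e_j)$. The projection is nonexpansive and fixes $w_0^o$, so

$$|h_j-h_{j-1}|\le|u_j|,\qquad|h_j|^2\le|h_{j-1}|^2-2h_{j-1}^Tu_j+|u_j|^2.$$

Sum over a block and make the substitutions in the proof of Lemma 1. With $s_k^2=h_k^T\Sigma h_k$, this gives

$$|h_{k+\ell}|^2\le|h_k|^2-2\Delta\,a(s_k)\,h_k^TG(w_k)h_k+C\eta\Delta\le(1-c\Delta)|h_k|^2+C\eta\Delta,$$

because (11) bounds $a(s)$ below on bounded sets.

For large $C'$, we conclude that $|y_j|\le C\mu^{1/32}$ on the last $9n_1$ steps. There the iterates lie in the interior of the ball, so the projection is inactive. Sections B.3 and B.4 now apply with $n_0=n-9n_1$ and four rounds in place of three. Since $h_n$ is bounded, the exceptional event contributes negligibly for every $n$. Finally, symmetry of the noise gives $S=\mathrm Ef^2(v)\,\Sigma$. ∎

## References

[1] Z. Qin, J. Tao, L. Yang, M. Jiang, Proportionate recursive maximum correntropy criterion adaptive filtering algorithms and their performance analysis, arXiv:2210.12311 (2022).

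[2] W. Liu, P. P. Pokharel, J. C. Príncipe, Correntropy: properties and applications in non-Gaussian signal processing, IEEE Trans. Signal Process. 55 (2007).

[3] B. Chen, L. Xing, J. Liang, N. Zheng, J. C. Príncipe, Steady-state mean-square error analysis for adaptive filtering under the maximum correntropy criterion, IEEE Signal Process. Lett. 21 (2014) 880–884.

[4] X. Zhang, K. Li, Z. Wu, Y. Fu, H. Zhao, B. Chen, Convex regularized recursive maximum correntropy algorithm, Signal Process. 129 (2016) 12–16.

[5] S.-C. Chan, Y.-X. Zou, A recursive least M-estimate algorithm for robust adaptive filtering in impulsive noise: fast algorithm and convergence performance analysis, IEEE Trans. Signal Process. 52 (2004).

[6] M. Hajiabadi, M. Salman, H. Abuhilal, H. Zayyani, Robust Newton-based generalized Shannon entropy adaptive filter, arXiv:2612.18143 (2026).

[7] L. Guo, L. Ljung, P. Priouret, Performance analysis of the forgetting factor RLS algorithm, Int. J. Adapt. Control Signal Process. 7 (1993).

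[8] A. Benveniste, M. Métivier, P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, 1990.

[9] H. J. Kushner, G. G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., Springer, 2003.

[10] Y. Zhang, Q. Xie, Steady-state convergence of stochastic approximation, arXiv:2609.14922 (2026).

[11] A. Godichon-Baggioni, P. Tarrago, Non asymptotic analysis of adaptive stochastic gradient algorithms and applications, arXiv:2303.01370 (2023).

[12] A. Goel, A. L. Bruce, D. S. Bernstein, Recursive least squares with variable-direction forgetting: compensating for the loss of persistency, arXiv:2003.03523 (2020).

[13] M. I. Gordin, The central limit theorem for stationary processes, Soviet Math. Dokl. 10 (1969).

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
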